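# Sharp Per-Agent Error Gains for Learning-Based Flocking on Minimally Rigid Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based flocking controller cancels unknown dynamics up to a residual, which the network then amplifies. This paper finds the least possible amplification for the rigidity-based controller of Gamonal, Beckers, Pappas and Colombo, when both the shape and the graph may be chosen. We consider $n$ agents in $\mathbb R^d$, $d\ge2$, with boundedly many neighbors, sensing range $1$ and separation $s$, where $n$ is large and $s$ is below a constant depending on $d$. All gains are local: they concern small residuals and initial states near the target. For constant residuals, the optimal gain from the largest residual of an agent to the largest distance error has order $sn^{1/d}+\log n$. We find the optimal order in every $\ell^p$ norm. For time-varying residuals, the optimal Euclidean gain to the distance and velocity errors has order $1+s^2n^{2/d}$. The lower bounds allow redundant edges, and they are attained by minimally rigid frameworks.

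## I. Introduction

Rigidity-based flocking combines velocity consensus with the regulation of selected distances [2], and so implements the rules of Reynolds [3]. Gamonal et al. [1] treat unknown dynamics by giving each agent a Gaussian process (GP) model. For minimally rigid frameworks they state the ultimate bound $\sqrt2\,\bar\Delta$ on the flocking error, where $\bar\Delta$ bounds the Euclidean norm of the stacked prediction errors.

This raises three questions. Can the constant be independent of the number of agents? Each agent learns alone, so what does an error bound for each agent imply for each link? Is anything lost by assuming minimal rigidity?

We answer them for bounded-degree flocks with sensing range $1$ and separation $s$, whose shape is free to be designed. For large $n$ and small $s$, the best local $\ell^p$ gain against constant prediction errors has the order of

$$\kappa_p=sn^{1/d}+\min\{p^*,\log n\},\qquad p^*=\max\Big\{p,\frac p{p-1}\Big\},\tag{1}$$

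uniformly in $1\le p\le\infty$. Against time-varying errors, in the norms of [1], the best gain has order $1+s^2n^{2/d}$. Minimal rigidity costs only a constant factor in both cases. Proving this is the main difficulty. In a minimally rigid framework the link errors are determined by force balance alone, so there are no spare links over which to spread a load.

Scaling laws for linear consensus and formation control on lattices appear in [4], [5]. The closest work on rigidity concerns $p=2$. Jordán and Tanigawa [6] study the spectral gap of the rigidity matrix. Lew, Nevo, Peled and Raz [7] obtain a uniform gap for $(2d+1)$-regular graphs, which are redundant, and for generalized stars, which are minimally rigid but have unbounded degree. They impose no range or separation constraints. In disordered solids, minimal rigidity is associated with an excess of soft modes [8]. We know of no published construction attaining (1).

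Several ideas are borrowed. The logarithmic lower bound and the interpolation estimate for expanders follow arguments used in oblivious routing [9], [10]. Trusses are known to realize any balanced linear response [11], [12] and to encode linear systems [13]. We need a version with an exact edge count, uniform conditioning and separation, and we obtain it from the funicular polygon of graphic statics.

Section II introduces the frameworks. Section III defines the gains and proves the lower bounds. The construction and the main theorem are in Section IV, and examples are in Section V.

**Notation:** $\|\cdot\|$ is the Euclidean norm. For a stacked vector, $\|\cdot\|_p$ is the $\ell^p$ norm of the Euclidean norms of its blocks, and $p'$ is the conjugate exponent. We put $k=d(d+1)/2$ and $[m]=\{1,\dots,m\}$, and write $\iota_1,\dots,\iota_d$ for the standard basis. Positive constants $c,C$ depend only on $d$ and on the degree bound, where one is assumed. A matrix is *sparse* if its entries are bounded by $C$ and each row and column has at most $C$ nonzero entries. A sparse matrix has norm at most $C$ on every $\ell^p$.

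## II. Agents in a range-limited network

Let $\mathbb G=([n],\mathcal E)$ be a graph, and let $q^*\in\mathbb R^{dn}$ be a target shape that affinely spans $\mathbb R^d$ and has centroid $0$. The distance errors and the rigidity matrix are given by

$$e_{ij}(q)=\|q_i-q_j\|^2-\|q_i^*-q_j^*\|^2,\qquad (R(q)u)_{ij}=(q_i-q_j)^\top(u_i-u_j)$$

for $ij\in\mathcal E$. Unless stated otherwise, $R=R(q^*)$.

A *rigid motion* is a vector field $y\mapsto a+Wy$ with $W$ skew. Let $\mathcal T$ be the $k$-dimensional space of their restrictions to $q^*$. The framework is *infinitesimally rigid* if $\ker R=\mathcal T$. It is *minimally rigid* if also $|\mathcal E|=dn-k$, in which case $R$ is onto.

**Assumption 1.** The framework is infinitesimally rigid, its degrees are at most $D$, its edges have length at most $1$, and any two agents are at distance at least $s$.

Define

$$\Gamma_p=\max\big\{\|\tau\|_p/\|R^\top\tau\|_p:\ 0\ne\tau\in\operatorname{range}R\big\}.$$

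By duality, $\operatorname{dist}_{p'}(u,\mathcal T)$ is the maximum of $w^\top u$ over $w\perp\mathcal T$ with $\|w\|_p\le1$. Each such $w$ equals $R^\top\tau$ for a unique $\tau\in\operatorname{range}R$. Hence

$$\operatorname{dist}_{p'}(u,\mathcal T)\le\Gamma_p\|Ru\|_{p'}\quad\text{for all }u.\tag{2}$$

If $R$ is onto, $\Gamma_p$ is the least constant in (2), because $\tau^\top Ru\le\|R^\top\tau\|_p\operatorname{dist}_{p'}(u,\mathcal T)$.

## III. Modeling the effect of the learning error

Let $\mathcal L=L\otimes I_d$, where $L$ is the graph Laplacian. The controller of [1] gives the closed loop

$$\dot q=v,\qquad \dot v=-\mathcal Lv-R(q)^\top e(q)+w,\tag{3}$$

where the *residual* $w$ is the unknown dynamics minus its prediction. Subtracting the mean over the agents from $q,v,w$ gives $x,\delta,\tilde w$. Then $\dot x=\delta$, $\dot e=2R(q)\delta$ and $\dot\delta=-\mathcal L\delta-R(q)^\top e+\tilde w$.

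**Definition 1.** The gain $\gamma_p$ is the infimum of the numbers $\gamma$ such that

$$\limsup_{t\to\infty}\|e(t)\|_p\le\gamma\|w\|_p$$

for all sufficiently small constant $w$ and all $(q(0),\delta(0))$ sufficiently close to $(q^*,0)$. The gain $\gamma_{\rm tv}$ is defined in the same way for measurable $w$ with $\sup_t\|w(t)\|$ sufficiently small, using

$$\limsup_{t\to\infty}\|(e(t),\delta(t))\|\le\gamma\sup_t\|w(t)\|.$$

The smallness thresholds may depend on the framework and on $\gamma$.

**Remark 1.** A constant residual models a persistent bias of the predictors, and $\gamma_\infty$ converts a bound for each agent into a bound for each link. The gain $\gamma_{\rm tv}$ is the best local constant available to an argument which, like that of [1], uses the GP only through $\|w(t)\|\le\bar\Delta$.

**Lemma 1.** *Under Assumption 1, $\Gamma_p\le\gamma_p\le2\Gamma_p$.*

*Proof:* The map $e$ has constant rank near $q^*$, so its local image is a manifold tangent to $\operatorname{range}R$ at $0$. Therefore

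$$\limsup_{q\to q^*,\ e(q)\neq0}\frac{\|e(q)\|_p}{\|R(q)^\top e(q)\|_p}=\Gamma_p.\tag{4}$$

Each state $(q,0)$ is an equilibrium of (3) for $w=R(q)^\top e(q)$. This proves the lower bound.

Let $U$ be a small compact rotation-invariant neighborhood of the rotations of $q^*$, among centered configurations. By infinitesimal rigidity, $e$ vanishes in $U$ only at these rotations [14]. So $\|e\|$ has a positive minimum on $\partial U$. For constant $w$, the function

$$H=\tfrac14\|e\|^2+\tfrac12\|\delta\|^2-\tilde w^\top x$$

satisfies $\dot H=-\delta^\top\mathcal L\delta$. For small data, $x$ therefore stays in $U$ and $\delta$ stays bounded. By LaSalle's principle, all limit points satisfy $\delta=0$ and $R(x)^\top e(x)=\tilde w$. Now use $\|\tilde w\|_p\le2\|w\|_p$, rotation invariance and (4), with $U$ arbitrarily small. □

**Lemma 2.** *Under Assumption 1, $\gamma_{\rm tv}\ge\|q^*\|^2/|\mathcal E|$. If the framework is minimally rigid, then also $\gamma_{\rm tv}\le C(1+\Gamma_2)^2$.*

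*Proof:* Compress $\mathcal L$ to the space $\{\Omega q^*:\Omega\text{ skew}\}$, where $\Omega$ acts on each block. Let $\mu>0$ be the least eigenvalue, with eigenvector $\Omega q^*$. The elementary skew matrices satisfy $\sum_{a<b}\|\Omega_{ab}y\|^2=(d-1)\|y\|^2$. Summing their Rayleigh inequalities gives $\mu\|q^*\|^2\le|\mathcal E|$.

The vector $\mathcal L\Omega q^*-\mu\Omega q^*$ is orthogonal to $\mathcal T$, so it equals $-2R^\top Ry$ for some $y\perp\mathcal T$. The trajectory $q(t)=\exp(\epsilon t\Omega)(q^*+\epsilon y)$ solves (3) with

$$w(t)=\exp(\epsilon t\Omega)\big(\epsilon\mu\Omega q^*+O(\epsilon^2)\big).$$

It has $\|\delta(t)\|=\epsilon\|\Omega q^*\|+O(\epsilon^2)$, uniformly in $t$. Letting $\epsilon\to0$ gives $\gamma_{\rm tv}\ge1/\mu$.

For the upper bound put $K=1+\Gamma_2$. Let $\hat R$ be $R$ with each row divided by its edge length. By [7, Thm. 1.6], the $(k+1)$-st smallest eigenvalue of $\hat R^\top\hat R$ is at most $\lambda_2(L)$. Since $R^\top R\preceq\hat R^\top\hat R$, we get

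$$\mathcal D:=\delta^\top\mathcal L\delta\ge K^{-2}\|\delta\|^2.$$

In the rest of this proof $R=R(q)$ and $R^+=R^\top(RR^\top)^{-1}$. Take $U$ as in Lemma 1, so small that $\|R^+\|\le K$ on it. Put

$$V=\tfrac14\|e\|^2+\tfrac12\|\delta\|^2+\alpha\,\delta^\top R^+e,\qquad \alpha=\frac1{2(D+3)K^2}.$$

Then $V$ is comparable to $\|(e,\delta)\|^2$, and

$$\dot V=-\mathcal D-\alpha\|e\|^2+w^\top(\delta+\alpha R^+e)+\alpha\big(-\delta^\top\mathcal LR^+e+2\delta^\top R^+R\delta+\delta^\top\dot R^+e\big).$$

Since $\|\mathcal L\|\le2D$, the first term in the last bracket is at most $\frac12\|e\|^2+DK^2\mathcal D$. The second is at most $2K^2\mathcal D$. The third is $O(\|\delta\|^2\|e\|)$, hence at most $K^2\mathcal D$ if $U$ is small. Thus

$$\dot V\le-cK^{-2}V+C\sqrt V\,\|w\|.$$

For small data this keeps $x$ in $U$ and gives the claim. □

**Lemma 3.** *Under Assumption 1, $\Gamma_p\ge c\kappa_p$ for all $p\in[1,\infty]$, and $\|q^*\|^2/|\mathcal E|\ge cs^2n^{2/d}$.*

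*Proof:* Put $\rho=\frac s4(n/2)^{1/d}$. By volume, an open ball of radius $\rho$ contains at most $\max\{1,(4\rho/s)^d\}=n/2$ points of an $s$-separated set. Since $|\mathcal E|\le Dn/2$, the second claim follows.

For skew $W$, the map $I-W$ does not decrease distances. So the points $q_i^*-a-Wq_i^*$ are $s$-separated, and $\operatorname{dist}_{p'}(q^*,\mathcal T)\ge\rho(n/2)^{1/p'}$. Also $\|Rq^*\|_{p'}\le|\mathcal E|^{1/p'}$. By (2), $\Gamma_p\ge\rho/D$.

Next let $T=\max\{1,\lfloor\min\{p^*,\log_D(n/2)\}\rfloor\}$. Graph balls of radius $T-1$ have at most $n/2$ vertices. We can therefore choose greedily at least $n/4$ disjoint pairs of agents, each at graph distance at least $T$.

Apply opposite unit forces to the two agents of a pair, along the line joining them. This load is orthogonal to $\mathcal T$, so it equals $R^\top\tau$ with $\tau\in\operatorname{range}R$. Let $F$ have these vectors $\tau$ as columns. The pairs are disjoint, so $\|F\|_{p\to p}\le2\Gamma_p$.

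Fix a pair. For $0\le t<T$, let $\mathcal E_t$ be the set of edges leaving the ball of radius $t$ around its first agent. Summing the load over this ball gives $\sum_{\mathcal E_t}|\tau_{ij}|\ge1$. Put $r=\min\{p,p'\}$. Since $|\mathcal E_t|\le D^T$ and $T\le p^*$, Hölder's inequality gives $\sum_{\mathcal E_t}|\tau_{ij}|^r\ge D^{-r}$.

The sets $\mathcal E_t$ are disjoint, so every column of $F$ has $\ell^r$ norm at least $T^{1/r}/D$. By averaging, some row has $\ell^r$ norm at least $T^{1/r}/(2D^2)$. The norm $\|F\|_{p\to p}$ dominates the $\ell^p$ norm of each column and the $\ell^{p'}$ norm of each row. Finally $T^{1/r}\ge T^{1-1/T}\ge T/2$. Hence $\Gamma_p\ge cT\ge c\min\{p^*,\log n\}$. □

## IV. Minimally rigid frameworks for optimal flocking control

We first build a system of local linear equations which has exactly $k$ more unknowns than equations, and whose approximate solutions are close to rigid motions. We then replace each equation by a small framework.

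Fix $\ell\ge2$. A *field* is a function on a cube in $\mathbb Z^d$ with at most $\ell$ points per side. For $\theta=\iota_a$, or $\theta=\iota_a+\iota_b$ with $a\ne b$, let $J_\theta$ replace a field by its mean on each maximal lattice segment in direction $\theta$. Write $J_a=J_{\iota_a}$. Let $S_a$ be the cumulative sum in direction $\iota_a$, including the current point.

A *program* consists of at most $C$ steps. Each step introduces new unknowns and equally many equations, in one of the following ways. Here $g,g'$ are outputs of earlier steps, and fields are extended by zero outside the cube.

- **(P1)** *Centering.* On each maximal segment in direction $\theta$, with $r$ points and $(r-1)\times r$ difference matrix $B$, introduce $y\in\mathbb R^r$ and $z\in\mathbb R^{r-1}$ with $By=Bg$ and $B^\top z=y/r$. The output is $y=(I-J_\theta)g$.
- **(P2)** *Summation.* Impose $y(x)-y(x-\iota_a)=g(x)/\ell$. The output is $y=\ell^{-1}S_ag$.
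- **(P3)** *Local operations.* Impose $y(x)=g(x-\iota_a)$, or $y=\alpha g+\alpha'g'$ with given functions $\alpha,\alpha'$ bounded by $C$.

An ordinary input field may be used like an earlier output. A *displacement input* $u$, with values in $\mathbb R^d$, may enter only as $g=\theta^\top u$ in a step (P1) with the same $\theta$. If $u$ is a rigid motion, then $B\theta^\top u=0$, so $u$ contributes nothing to the equations.

Programs have the following stability property, uniformly in $p$.

**(S)** *The exact values of all unknowns have norm at most $C$ times that of the input. If the equations hold up to an error vector $f$, the unknowns differ from their exact values by at most $C\ell\|f\|_p$.*

To check this for (P1), let $By=Bg+f_1$ and $B^\top z=y/r+f_2$. Summing the second equation shows that $y$ has mean $-\sum f_2$. The first equation gives the centered part of $y$ by cumulative summation. So $y$ is within $Cr\|(f_1,f_2)\|_p$ of $(I-J_\theta)g$. Up to sign, $z$ is the cumulative sum of $y/r+f_2$, and cumulative summation has norm at most $r$. Steps (P2) and (P3) are immediate. Each step is thus bounded by $C$ on its inputs and by $C\ell$ on its own errors, and (S) follows by induction.

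The next lemma is a discrete Poincaré–Korn representation that uses only these steps.

**Lemma 4.** *On $\Lambda=[\ell]^d$ there is a projection $\Pi$ onto the rigid motions, with norm at most $C$ on every $\ell^p$, such that a program with displacement input $u$ computes $u-\Pi u$.*

*Proof:* Let $\nabla_a$ be the backward difference, set to $0$ where $x_a=1$. Let $P_a$ average over $x_a$ with the probability weights

$$\pi(i)=\frac{6(i-1)(\ell+1-i)}{\ell^3-\ell}.$$

Put $\bar x=\sum_ii\pi(i)$ and

$$Q_a=\ell P_a\nabla_a,\qquad K_a=(I-P_a)S_a,\qquad \chi_a=(x_a-\bar x)/\ell.$$

Since $\pi(1)=\pi(\ell+1)=0$, summation by parts shows that $Q_a$ sums over $x_a$ with weights $\ell(\pi(i)-\pi(i+1))=O(1/\ell)$. So $P_a$ and $Q_a$ are each $J_a$ composed with a bounded multiplier. Programs can therefore apply $P_a$, $Q_a$, $\ell^{-1}K_a$ and $\chi_a$ to earlier outputs.

Write $g\equiv g'$ if a program computes $g-g'$ from $u$. The operators just listed preserve this relation. Put $\tilde u_a=J_au_a$. This field does not depend on $x_a$, and $u_a\equiv\tilde u_a$ by (P1).

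Fix $a\ne b$ and $\theta=\iota_a+\iota_b$. Put $F=(I-J_\theta)(\tilde u_a+\tilde u_b)$ and $F'(x)=F(x-\iota_a)$. Then $F\equiv(I-J_\theta)\theta^\top u\equiv0$, and so $F'\equiv0$. Computing $F(x)-F(x-\theta)$ in two ways gives

$$\nabla_b(\tilde u_a-F')+\nabla_a(\tilde u_b-F)=0\qquad\text{where }x_a,x_b\ge2.$$

Apply $P_aK_b$, which ignores the values at $x_a=1$ and at $x_b=1$. We have $K_b\nabla_b=I-P_b$, and $K_bg=\ell\chi_bg$ if $g$ does not depend on $x_b$. Hence

$$\tilde u_a\equiv P_b\tilde u_a-\chi_bQ_a\tilde u_b.\tag{5}$$

This also holds for $a=b$, since $Q_a\tilde u_a=0$. Now apply $Q_b$, using $Q_bP_b=0$ and $Q_b\chi_b=1$, and substitute the result back into (5). For all $a,b$ we obtain

$$Q_bu_a\equiv-Q_au_b,\qquad u_a\equiv(P_b+\chi_bQ_b)u_a.\tag{6}$$

The operators $Q_a$ commute, so the first relation gives

$$Q_{b'}Q_bu_a\equiv-Q_{b'}Q_au_b\equiv Q_aQ_bu_{b'}\equiv-Q_bQ_{b'}u_a.$$

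Thus $Q_{b'}Q_bu_a\equiv0$. Apply the second relation in (6) for $b=1,\dots,d$, expand, and discard the terms with two or more factors $Q$. With $P=P_1\cdots P_d$, this gives

$$u_a\equiv Pu_a+\sum_b\chi_bPQ_bu_a\equiv Pu_a+\tfrac12\sum_b\chi_bP(Q_bu_a-Q_au_b)=:(\Pi u)_a.$$

The operator $\Pi$ is bounded, takes values in the rigid motions, and fixes each of them. □

To place many agents near each lattice point, we couple $m$ copies of a cube, where $m$ is a power of $4$. There are sparse symmetric doubly stochastic $m\times m$ matrices $M$ with $\|M-\bar J\|_{2\to2}\le\vartheta$. Here $\bar J$ is the averaging matrix and $\vartheta<1$ is an absolute constant. Lazy walks on the Margulis expanders are an example [15, Sec. 8]. From now on we consider exponents $p$ with

$$\min\{p^*,\log m\}\le\ell.\tag{7}$$

This condition is symmetric in $p$ and $p'$, and it always holds for $p=2$.

**Lemma 5.** *Assume (7). Let $Z$ be a projection with $\|Z\|_{p\to p}\le C$, acting in the same way on each of $m$ copies of a cube. Let $M$ and $\bar J$ act on the copy index. Put $\bar Z=Z\bar J$ and $N=I-Z+\ell(I-M)$. Then $\bar ZN=0$ and $\|g-\bar Zg\|_p\le C\|Ng\|_p$.*

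*Proof:* The operator $Z$ commutes with $M$ and $\bar J$, which gives $\bar ZN=0$. Riesz–Thorin interpolation and comparison with $\ell^2$ give

$$\|M^t-\bar J\|_{p\to p}\le\min\{2\vartheta^{2t/p^*},\sqrt m\,\vartheta^t\}.$$

By (7), $G=\sum_{t\ge0}(M^t-\bar J)$ has norm at most $C\ell$. It satisfies $G(I-M)=I-\bar J$. The matrix $(I+\ell(I-M))^{-1}$ is doubly stochastic, and hence a contraction. The claim follows from

$$g-\bar Zg=(I+\ell(I-M))^{-1}(I-Z)Ng+\ell^{-1}GZNg.\qquad\square$$

With $Z=\Pi$, the equation $Nu=0$ has only rigid motions as solutions. However, it is square, so $k$ of its equations are redundant. We remove the redundancy by adding $k$ unknowns at a single point, and spreading their influence through sets of geometrically increasing size.

Let $\ell$ be a power of $2$ and $X=\Lambda\times[m]$. Define $X_0,\dots,X_h=X$ by listing first the sets

$$\{x\in\mathbb Z^d:2^{j-2}<x_a\le2^j\text{ for all }a\}\times[1],\qquad 0\le j\le\log_2\ell,$$

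and then the sets $\Lambda\times[4^i]$, $0\le i\le\log_4m$. The set $X_0$ is a single point, and

$$|X_{j-1}\cap X_j|\ge4^{-d}\max\{|X_{j-1}|,|X_j|\}.\tag{8}$$

Counted over all $j$, at most $4m$ elements lie above any lattice point.

The *main unknowns* are a vector $u\in\mathbb R^d$ and a skew matrix $W$ at each point of $X$. The *auxiliary unknowns* are fields $\psi_j:X_j\to\mathbb R^k$ for $0\le j\le h$, together with the unknowns of the following programs. On each copy of $\Lambda$, compute $y=(I-\Pi)u$. For $j\ge1$, on each copy of the cube underlying $X_j$, compute $y_j=(I-J_1\cdots J_d)\psi_j$.

Identify $\psi\in\mathbb R^k$ with a pair $(a,\Omega)$, where $\Omega$ is skew. Define $\Phi$ pointwise by $\Phi\psi=a+\Omega(x-x_0)/\ell$, where $x_0$ is the center of $\Lambda$. In addition to the program equations, impose

$$(I-M)\psi_j+\ell^{-1}(y_j+\eta\psi_{j-1})=0\quad\text{on }X_j,\quad1\le j\le h,\tag{9}$$

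$$(I-M)u+\ell^{-1}(y+\Phi\psi_h)=0\quad\text{on }X,\tag{10}$$

$$W_{ab}(x)=\pm\big(u_a(x\pm\iota_b)-u_a(x)\big)\quad\text{on each copy of }\Lambda,\quad a<b.\tag{11}$$

In (9), $\psi_{j-1}$ is extended by zero, $M$ has the appropriate size, and $\eta\in(0,1]$ is a constant chosen below. In (11), the sign is chosen so that $x\pm\iota_b\in\Lambda$.

The system is sparse, and each equation involves only unknowns above lattice points within distance $C$ of one another. Only $\psi_0$ has no equations of its own, so there are exactly $k$ more unknowns than equations. Each rigid motion gives a *trivial solution*: $u$ is its value, $W$ is its gradient, and the auxiliary unknowns vanish.

**Lemma 6.** *There is $\eta$, depending only on $d$, with the following property. Under (7), any assignment that satisfies the system up to an error vector $f$ is within $\ell^p$ distance $C\ell\|f\|_p$ of a trivial solution.*

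*Proof:* Let $N_j$ be the operator of Lemma 5 on $X_j$ for $Z=J_1\cdots J_d$. On $X_j$ put $g_j=N_j\psi_j+\eta\psi_{j-1}$. By (S) and (9), $\|g_j\|_p\le C\ell\|f_j\|_p$, where $f_j$ collects the errors in the equations belonging to $X_j$ and its program.

Let $\psi_j^\circ$ be $\psi_j$ minus its mean over $X_j$. The entries of $N_j\psi_j$ sum to zero, so

$$\eta\sum_{X_{j-1}\cap X_j}\psi_{j-1}=\sum_{X_j}g_j.$$

By (8) and Hölder's inequality,

$$\|\psi_{j-1}\|_p\le C\big(\eta^{-1}\|g_j\|_p+\|\psi^\circ_{j-1}\|_p\big).\tag{12}$$

Lemma 5 now gives

$$\|\psi_j^\circ\|_p\le C\big(\|g_j\|_p+\eta\|\psi_{j-1}\|_p\big)\le C'\|g_j\|_p+C'\eta\|\psi^\circ_{j-1}\|_p,$$

where $C'\ge1$ does not depend on $\eta$. Choose $\eta=1/(2C')$. Since $\psi_0^\circ=0$,

$$\|\psi_j^\circ\|_p\le C'\sum_{i\le j}2^{i-j}\|g_i\|_p.$$

By Young's inequality and (12), the stacked vector $(\psi_0,\dots,\psi_{h-1},\psi_h^\circ)$ has norm at most $C\ell\|f\|_p$.

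Let $N$ be the operator of Lemma 5 for $Z=\Pi$. By (S) and (10), $g=Nu+\Phi\psi_h$ has norm at most $C\ell\|f\|_p$. Put $\bar\psi=\psi_h-\psi_h^\circ$. Then $\Phi\bar\psi$ is a rigid motion, so applying $\bar\Pi$ gives

$$\Phi\bar\psi=\bar\Pi g-\bar\Pi\Phi\psi_h^\circ.$$

If the constant field $\bar\psi$ has value $\psi$, then $\Phi\bar\psi$ has maximum at most $C\|\psi\|$ and mean square at least $c\|\psi\|^2$. Its mean absolute value is therefore at least $c\|\psi\|$, and $\|\bar\psi\|_p\le C\|\Phi\bar\psi\|_p$. Thus $\|\psi_h\|_p\le C\ell\|f\|_p$. Lemma 5 then gives $\|u-\bar\Pi u\|_p\le C\ell\|f\|_p$.

Subtract the trivial solution defined by $\bar\Pi u$, which does not change $f$. Then (11) bounds $W$, and (S) bounds all program unknowns. □

We now turn the equations into links.

**Lemma 7.** *There are $C_1\ge1$, $c_1>0$ and $D_0$, depending only on $d$, with the following property. Let $\ell\ge2$ be a power of $2$, let $m$ be a power of $4$, and let $C_1\ell^dm\le n\le4C_1\ell^dm$. Then there is a minimally rigid framework on $n$ agents with degrees at most $D_0$, edge lengths at most $1$ and separation at least $c_1m^{-1/d}$. It has $\Gamma_p\le C\ell$ for every $p$ satisfying (7).*

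*Proof:* We allow edge lengths up to $C$ and rescale at the end.

*Bodies.* Give each point of $X$ a *main body*, centered at its lattice point $x$. Its state is the rigid motion $y\mapsto u+W(y-x)$, with $k$ coordinates $(u,W)$.

Give each auxiliary scalar a further body, and a reference main body at the same lattice point. Each main body need be used as a reference only $C$ times. Identify the scalar with the first coordinate of the difference of the two states. Add $k-1$ equations setting the other coordinates of this difference to zero.

The system becomes $A\xi=0$, where $\xi=(\xi_\beta)_{\beta\in\mathcal B}$ lists the body states. The matrix $A$ is sparse, has $k(|\mathcal B|-1)$ rows, and annihilates $\xi$ when all states are the same motion. By Lemma 6, each $\xi$ is within $C\ell\|A\xi\|_p$ of such a common motion.

Represent a body centered at $x$ by a complete graph on the simplex $x+t+\{0,\iota_1,\dots,\iota_d\}$, with $t\in[0,1]^d$ to be chosen. A *pin* of the body is a new agent within distance $C$, joined to $d$ vertices of the simplex. We omit a vertex for which the pin's barycentric coordinate has absolute value at least $1/(d+1)$. The determinant of the $d$ edge vectors then has absolute value at least $1/(d+1)$. Pins are thus uniformly well conditioned wherever they are placed.

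*One polygon for each row.* Fix a row of $A$ and a body $\beta_0$ occurring in it, with center $x$. Let $t\in[0,1]^d$. The row depends only on the differences $\xi_\beta-\xi_{\beta_0}$.

Choose an endpoint $z$ and an edge vector $\theta$ for each edge of the standard simplex. The $k$ functionals $\zeta\mapsto\theta^\top\zeta(x+t+z)$ form a basis of the dual of the rigid motions. Indeed, $\theta^\top\zeta$ is constant along lines parallel to $\theta$, so a motion annihilated by all of them vanishes at every vertex of the translated simplex. Hence the row equals

$$\sum_jc_j(t)\,\theta_j^\top\zeta_j(x+t+z_j),\qquad \zeta_j=\xi_{\beta(j)}-\xi_{\beta_0}.\tag{13}$$

Moving the origin by $t$ changes $(u,W)$ to $(u+Wt,W)$. So each $c_j$ is affine in $t$, with bounded coefficients. After adding zero terms, all rows use the same list of at most $C$ pairs $(z_j,\theta_j)$.

For each $j$ take two triples of points of the form

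$$z-\omega+\tfrac\sigma2\theta_j,\qquad z,\qquad z+\omega+\tfrac\sigma2\theta_j,\qquad\text{with } z\in z_j+\mathbb R\theta_j.$$

Use $\sigma=1+\epsilon c_j(t)$ in the first triple and $\sigma=-1$ in the second. Concatenate all triples and translate by $x+t$, obtaining a path $y_0,\dots,y_{r+1}$. Fix the points $z$ to be distinct and the vectors $\omega$ to be generic, once for all rows. Then at $\epsilon=0$ the vertices are distinct, and no three consecutive ones are collinear.

Put $g_i=y_{i+1}-2y_i+y_{i-1}$. At the middle of a triple, $g_i=\sigma\theta_j$. Make $y_0$ and $y_{r+1}$ pins of $\beta_0$. For $1\le i\le r$, join $y_i$ to the following $d$ agents:

- the previous vertex $y_{i-1}$;
- a pin at $y_i+\varrho g_i$, which belongs to $\beta(j)$ if $y_i$ is the middle of a triple for $j$, and to $\beta_0$ otherwise;
- $d-2$ pins of $\beta_0$ at points $y_i+\varrho\nu$, where the fixed vectors $\nu$ complete $y_i-y_{i-1}$ and $g_i$ to a basis at $\epsilon=0$.

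Finally add the *closing edge* $y_ry_{r+1}$. Fix $\varrho>0$ small, and then $\epsilon>0$ small, depending only on $d$. The new agents are then at mutual distances at least $c$, and each of these bases is uniformly well conditioned. Moreover, each position is an affine function of $t$ whose linear part is within $1/2$ of the identity.

*The polygon computes its row.* Given $\xi$, there is a unique displacement $E\xi$ of the agents that equals $\xi_\beta$ on each simplex and has $RE\xi=0$ on all nonclosing edges. Pins move with their bodies, and the polygon vertices are solved for in order.

Consider one polygon. Subtract the motion $\xi_{\beta_0}$ from all agents, and call the displacements of its vertices $u_i$. Then $u_0=u_{r+1}=0$, and the entry of $RE\xi$ on the closing edge is

$$\sum_{i=1}^{r+1}(y_i-y_{i-1})^\top(u_i-u_{i-1})=-\sum_{i=1}^rg_i^\top u_i.$$

The edge in direction $g_i$ forces $g_i^\top u_i=\sigma\theta_j^\top\zeta_j(x+t+z_j)$ at a middle vertex, and $g_i^\top u_i=0$ elsewhere. The two values of $\sigma$ for $j$ add up to $\epsilon c_j(t)$. By (13), the entries of $RE\xi$ on the closing edges form the vector $-\epsilon A\xi$.

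*Counting.* Choose $C_1$ so that at most $C_1\ell^dm$ agents have been used. Reach exactly $n$ by adding pins evenly to the main bodies, and extend $E$ to them. All degrees are bounded by a constant $D_0$. Each simplex has $d(d+1)-k$ edges, each other agent contributes $d$ edges, and there are $k(|\mathcal B|-1)$ closing edges. The total is $dn-k$.

*The gain.* Given a displacement $u$ of the agents, let $\xi_\beta$ be its least-squares rigid approximation on each simplex. There $u-E\xi$ is a bounded linear function of the entries of $Ru$ on that simplex. At any other agent it is found by solving at most $C$ uniformly conditioned $d\times d$ systems. Each body carries at most $C$ pins. So $E$ is sparse, and $u-E\xi$ is a sparse matrix applied to $Ru$. Hence

$$\|u-E\xi\|_p\le C\|Ru\|_p,\qquad\epsilon\|A\xi\|_p=\|RE\xi\|_p\le C\|Ru\|_p.$$

The map $E$ sends common motions into $\mathcal T$. Under (7), therefore,

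$$\operatorname{dist}_p(u,\mathcal T)\le C\ell\|Ru\|_p.$$

The case $p=2$ and the edge count prove minimal rigidity. Since (7) is symmetric in $p$ and $p'$, and $\Gamma_p$ is the least constant in (2), we get $\Gamma_p\le C\ell$.

*Separation.* Place the simplices, the polygons with their pins, and the extra pins one object at a time. Each object has its own parameter $t\in[0,1]^d$, an extra pin being placed at $x+t$. An object has at most $C$ agents, and at most $Cm$ earlier agents lie within distance $1$ of its possible positions.

Let $0<s'\le1$. For one new and one earlier agent, the values of $t$ that bring them within distance $s'$ form a set of diameter at most $4s'$. The total excluded volume is thus at most $Cm(s')^d$. This is less than $1$ for $s'=cm^{-1/d}$, so a valid $t$ exists at each step. Rescaling by a constant finishes the proof. □

The main result follows by choosing $\ell$ and $m$.

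**Theorem 1.** *For every $d\ge2$ there are $D_0$, $n_0$ and $s_0>0$ such that the following holds for the closed loop (3). Let $D\ge D_0$, $n\ge n_0$, $0<s\le s_0$ and $1\le p\le\infty$, and let $\kappa_p$ be given by (1).*

*(I) Every framework satisfying Assumption 1 has*

$$\gamma_p\ge c\,\kappa_p,\qquad\gamma_{\rm tv}\ge c\,(1+s^2n^{2/d}).$$

*(II) Some minimally rigid framework satisfying Assumption 1 has $\gamma_p\le C\kappa_p$. For $p=2$ it also has $\gamma_{\rm tv}\le C(1+s^2n^{2/d})$.*

*(III) If $sn^{1/d}\ge\log n$, a single such framework satisfies all the bounds in (II), for all $p$ simultaneously.*

*Here $c$ depends only on $d$ and $D$, and $C$ depends only on $d$.*

**Remark 2.** By (I), no constant independent of the framework, such as the $\sqrt2$ in [1], can follow from the size of the residual alone. Conversely, consider the event that the GP bound $\|w(t)\|\le\bar\Delta$ holds along the whole trajectory. If $\bar\Delta$ and the initial error are small enough, the framework in (II) for $p=2$ has ultimate bound $C(1+s^2n^{2/d})\bar\Delta$ on this event.

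*Proof:* Part (I) follows from Lemmas 1–3 and $\gamma_{\rm tv}\ge\gamma_2$.

For (II), let $\ell$ be the least power of $2$ with

$$\ell\ge\max\big\{2,\ \min\{p^*,\log n\},\ sn^{1/d}/c_1\big\}.$$

Then $\ell\le C\kappa_p$. If $s_0$ is small and $n_0$ is large, also $C_1\ell^d\le n$. Let $m$ be the largest power of $4$ with $C_1\ell^dm\le n$. Then $n<4C_1\ell^dm$, and (7) holds because $m\le n$. Moreover $m\le n/\ell^d\le(c_1/s)^d$, so the framework of Lemma 7 has separation at least $s$. Lemmas 1 and 2 give the bounds.

For (III), use the framework built for $p=\infty$. It has $\log m\le\ell\le Csn^{1/d}$, so (7) holds for every exponent. □

## V. Examples

### A. Agents with fixed spacing in 3d space

Fix $s\le s_0$, and let each agent have a small constant residual of size at most $\Delta_0$. On the framework in (III), every distance error is ultimately at most $Cn^{1/3}\Delta_0$. No bounded-degree framework improves this order. Stacking the residuals and using even the optimal Euclidean gain would give only the order $n^{5/6}\Delta_0$.

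### B. Agents with vanishing spacing

For $s=n^{-1/d}$, the geometric term in (1) equals $1$. The optimal $\gamma_2$ is then bounded, while the optimal $\gamma_\infty$ has order $\log n$. A guarantee for each link must therefore deteriorate with $n$ even when the mean-square guarantee does not.

### C. Agents on a line

The condition $d\ge2$ is needed. For $d=1$, a minimally rigid graph is a tree. A tree with degrees at most $D$ has an edge with at least $(n-1)/D$ agents on each side. Applying opposite unit forces to equally many agents on the two sides gives $\Gamma_\infty\ge(n-1)/D$, however small $s$ is.

## VI. Conclusions

We found the optimal order of the local gain from learning error to flocking error for large bounded-degree flocks with limited range and small separation. It is $\kappa_p$ for constant residuals in every $\ell^p$ norm, and $1+s^2n^{2/d}$ for time-varying residuals in the Euclidean norm. Minimally rigid frameworks attain both orders. The construction chooses the shape as well as the graph, and its constants are not optimized. We have not treated prescribed shapes, or upper bounds for each link under time-varying residuals.
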